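\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp thresholds for the local generation of\\ high-dimensional Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random bits are needed to evaluate a realisation of a high-dimensional Gaussian random field at one point. We allow any procedure, however nonlinear or adaptive, that reads a fixed table of independent bits and keeps no state between evaluations. Accuracy is the mean-square distance from an exact realisation under the best coupling. For the Gaussian covariance function on $\R^d$, and for every fixed mixture of such functions, the threshold as $d\to\infty$ is $(e/2)^{d+o(d)}$ bits per point. At any larger exponential rate an explicit generator has vanishing error. At any smaller rate no generator does better than returning zero. We find the corresponding exponent on every ball of radius proportional to $\sqrt d$, and we extend the lower bound on $\R^d$ to all spectral densities whose logarithm has subexponential variance. For the Gaussian covariance on a ball of fixed radius, the Taylor coefficients of order at most $n$ are asymptotically optimal for every budget from $d^n(\ln d)^2$ to $d^{n+1}/(\ln d)^9$ bits.
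\end{abstract}

\section{Introduction}

Gaussian random fields (GRFs) in many variables serve as models of energy landscapes and as priors over unknown functions. We consider centred, stationary GRFs $f:\R^d\to\R$ of unit variance, and chiefly those with covariance function
\begin{equation}\label{eq:mix}
\E f(x)f(y)=\int_0^\infty e^{-|x-y|^2/2\ell^2}\,w(d\ell)\,,
\end{equation}
where $w$ is a probability measure on $(0,\infty)$ that does not depend on $d$. By Schoenberg's theorem \cite{Sch}, these are the continuous isotropic correlation functions that vanish at infinity and are valid in every dimension. They include the Mat\'ern and rational quadratic families. The \emph{Gaussian covariance} will mean the case $\ell=1$.

A basic problem is to produce an explicit realisation, that is, one random function that can be evaluated wherever it is needed. Bjorkmo and Marsh \cite{BM} solved this problem near a point for the Gaussian covariance. They showed that the Taylor coefficients can be drawn order by order from independent Gaussian numbers, of which order $n$ requires about $d^n/n!$. They also noted that the method becomes unwieldy over many correlation lengths, and that they had no extension to sums of Gaussians. This leaves two questions: {\it i)} can a different method be much cheaper near a point; {\it ii)} what does it cost to generate the whole landscape? In this paper we answer both as $d\to\infty$.

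To compare all methods we need a common measure of cost. Let $\omega=(\omega_1,\omega_2,\dots)$ be a table of independent uniform signs. A \emph{generator} on $\Omega\subseteq\R^d$ assigns to each $x\in\Omega$ a decision tree, which reads entries of $\omega$ adaptively, stops almost surely, and returns a number $F(x)$. Everything is assumed jointly measurable in $(x,\omega)$. The \emph{cost} $T(x)$ is the expected number of bits read. Computation is free, and different points may read different parts of the table. At finite precision this covers truncated series, random Fourier features \cite{RR}, sparse convolution noise \cite{Lew} and matrix factorisations. The \emph{error} of a generator is
\[
\inf\ \sup_{x\in\Omega}\ \E\,\big(F(x)-f(x)\big)^2\,,
\]
where the infimum is over all couplings of $\omega$ with an exact, measurable realisation $f$. It depends only on the law of $F$. We write $\Err(\Omega,T)$ for the infimum of the error over generators with $T(x)\le T$ on $\Omega$. The generator $F=0$ shows that $\Err\le1$.

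The answer to {\it ii)} is governed by the function
\begin{equation}\label{eq:c}
c(\rho)=\ln\frac e2-\sum_{j\ge1}\frac{(1+4\rho)^{-j}}{2j(2j+1)}\,,\qquad 0\le\rho\le\infty\,,
\end{equation}
which is continuous, concave and strictly increasing, with $c(0)=0$ and $c(\infty)=\ln(e/2)$.

\begin{theorem}\label{thm:main}
Let $f$ have covariance \eqref{eq:mix}. Fix $\tau>0$ and $0<\rho\le\infty$, and let $\Omega=\{|x|^2\le\rho d\}$. As $d\to\infty$,
\[
w\{\ell:c(\rho/\ell^2)>\tau\}-o(1)\ \le\ \Err(\Omega,e^{\tau d})\ \le\ w\{\ell:c(\rho/\ell^2)\ge\tau\}+o(1)\,.
\]
In particular, $\Err(\R^d,e^{\tau d})$ tends to $1$ if $\tau<\ln(e/2)$, and to $0$ if $\tau>\ln(e/2)$.
\end{theorem}

For the Gaussian covariance, a single generator attains the exponent on all these balls at once, and does so in running time as well as in bits.

\begin{theorem}\label{thm:gen}
Take the Gaussian covariance and fix $\delta>0$. For large $d$ there is an explicit generator on $\R^d$ with error $O(d^{-1/8})$ whose expected numbers of bits and of unit-cost real operations at each $x$ are at most $\exp\big(d\,[c(|x|^2/d)+\delta]\big)$.
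\end{theorem}

Changing the covariance does not lower the constant $e/2$, under a weak condition on the spectrum.

\begin{theorem}\label{thm:univ}
For each $d$ let $f$ have a spectral density $S_d$, not necessarily isotropic. Suppose that $\Var(\ln S_d(k))\le e^{o(d)}$ when $k$ has density $S_d$. Then $\Err(\R^d,e^{\tau d})\to1$ for every $\tau<\ln(e/2)$.
\end{theorem}

Part (a) of the last theorem answers {\it i)}. Part (b) shows that the obstruction is already present in finite-dimensional distributions.

\begin{theorem}\label{thm:local}
Take the Gaussian covariance and let $d\to\infty$.
\begin{enumerate}
\item[(a)] Fix $R>0$ and an integer $n\ge0$. If $d^n(\ln d)^2\le T\le d^{n+1}/(\ln d)^9$, then
\[
\Err(\{|x|\le R\},T)\to e^{-R^2}\sum_{j>n}\frac{R^{2j}}{j!}\,.
\]
The limit is attained by the conditional mean of $f$ given its Taylor coefficients of order at most $n$ at the origin, computed to finite precision.
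\item[(b)] Fix $0<\epsilon<1$, and let $q\to\infty$ with $\ln q=o(d)$. There are sets $\Omega$ of at most $q$ points, within distance $o(\sqrt{\ln q})$ of the origin, such that $\Err(\Omega,q^{1-\epsilon})\to1$.
\end{enumerate}
\end{theorem}

The exponent in (b) is sharp, since a Cholesky factorisation handles any $q$ given points with $O(q\ln q)$ bits.

The closest earlier results count the \emph{total} number of terms in a linear expansion. For tensor product fields this is exponential in $d$ \cite{LT}; see \cite{KL} for the Gaussian covariance and \cite{GHMR} for total counts of random bits in Hilbert space. Such counts diverge as the domain grows, and they do not bound the cost at one point, because the terms may be localised. Pointwise evaluation of GRFs from a seekable random source is used in \cite{DP}. Our model is that of local access to huge random objects \cite{GGN,BRY}, and of sampling by decision forests \cite{Vio,BIL,AGMS}, where lower bounds concern discrete objects such as codes and permutations. We know of no earlier determination of the cost per point of a high-dimensional GRF. Sequential conditioning along a path \cite{Bac} lies outside the model, since it stores earlier values.

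In \S\ref{sec:lower} we prove one inequality that holds for every generator. In \S\ref{sec:gen} we construct the generator of Theorem~\ref{thm:gen}. The remaining theorems are derived in \S\ref{sec:apps}, and \S\ref{sec:concl} discusses their scope.

\section{A method for bounding the cost of any generator}\label{sec:lower}

Throughout this section $\mu$ is a probability measure on $\R^d$, and norms and inner products refer to $\mu$. For $0<\theta<1$ we use the conjugate exponents
\[
p=\frac2{1+\theta}\,,\qquad s=\frac2{1-\theta}\,.
\]

\subsection{Motivational example}

We begin with a heuristic count, which the proofs do not use. Consider a linear generator $F=\sum_j\xi_j\psi_j$ for the Gaussian covariance. The wavevectors of $f$ fill a ball of radius $\sqrt d$, so $f$ has about $(e/2\pi)^{d/2}$ degrees of freedom per unit volume. By the uncertainty principle, a function $\psi_j$ made of these wavevectors occupies at least the volume of a ball of radius $\sqrt d/2$, which is about $(\pi e/2)^{d/2}$. A typical point therefore lies under
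\[
(e/2\pi)^{d/2}(\pi e/2)^{d/2}=(e/2)^d
\]
of the functions $\psi_j$.

For a general generator there are no functions $\psi_j$, and the region in which a bit is read depends on the other bits. We shall show that the same product of a density and a volume controls the cost nonetheless.

\subsection{Proof for all generators}

In the following statement, $D$ plays the role of the number of degrees of freedom and $1/V$ that of the smallest volume.

\begin{proposition}\label{prop}
Let $F$ be a generator with $|F|\le B$ and $\int T(x)\,d\mu\le T$, where $T\ge1$. Let $h$ be a centred Gaussian element of $L^2(\mu)$ with covariance operator $K$ and $\E\|h\|_2^2\le1$, coupled to $\omega$ in any way. Let $\Pi$ be a self-adjoint contraction on $L^2(\mu)$ such that
\begin{equation}\label{eq:hyp}
\|\Pi\|_{2\to s}\le V^{\theta/2}\,,\qquad \|\Pi K\Pi\|_{2\to2}\le1/D\,,
\end{equation}
with $V\ge1$. If $TV/D\le u\le1$, then
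\begin{equation}\label{eq:key}
|\E\langle h,F\rangle|\le B\Big[\big(\E\|h-\Pi h\|_2^2\big)^{1/2}+4u^{\theta/4}\big(1+\ln(T/u)\big)\Big].
\end{equation}
\end{proposition}

The proof shows that the bits read at a few random points almost determine $\Pi F$, although they say little about $\Pi h$. Exposing frequently read bits is a familiar step \cite{IR,AGMS}. The level-one inequality for decision trees in \eqref{eq:bessel} comes from \cite{OS,SS}. We combine the two by integrating over random restrictions, so that adaptivity costs only a logarithm.

\subsubsection*{Exposing bits}

Draw $\lambda$ points independently from $\mu$, independently of $(\omega,h)$, and run the generator at each. Call the bits that are read \emph{exposed}. Let $W$ consist of the points together with the positions and values of the exposed bits. Given $W$, the other bits are independent and uniform. Put $\bar F=\E[F|W]$.

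Given the points, an outcome that exposes $b$ bits has probability $2^{-b}$, and $\E b\le\lambda T$. For a unit vector $\psi$, the variable $Y=\langle\Pi h,\psi\rangle$ is Gaussian with variance at most $1/D$. For an event $A$, Jensen's inequality gives $e^{t\E[Y|A]}\le e^{t^2/2D}/\Prob(A)$ for all $t$, and hence $\E[Y|A]^2\le(2/D)\ln(1/\Prob(A))$. Taking the supremum over $\psi$ for each outcome and averaging, we find
\begin{equation}\label{eq:info}
\E\big\|\E[\Pi h|W]\big\|_2^2\le2\lambda T/D\,.
\end{equation}

\subsubsection*{Random restrictions}

We next prove that, for every $a>0$,
\begin{equation}\label{eq:var}
\E\|\Pi(F-\bar F)\|_2^2\le B^2\Big[(2aV)^\theta(1+\ln T)+2Te^{-\lambda a}\Big].
\end{equation}
For $0<t<1$, let $J$ contain each index independently with probability $t$. Call $j$ \emph{free} if it lies in $J$ and is not exposed. Let $\cG$ be generated by $W$, $J$ and the bits that are not free. For free $j$ define
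\[
F_j(x)=\E[F(x)\,\omega_j|\cG]\,.
\]
Given $W$, expand $\Pi F$ in Walsh characters of the unexposed bits. The squared norm of a coefficient of degree $b\ge1$ enters $\E\sum_j\|\Pi F_j\|_2^2$ with weight $bt(1-t)^{b-1}$, the probability that exactly one of its indices lies in $J$. Since $\int_0^1b(1-t)^{b-1}dt=1$,
\begin{equation}\label{eq:restr}
\E\|\Pi(F-\bar F)\|_2^2=\int_0^1\frac{dt}t\ \E\sum_{j\text{ free}}\|\Pi F_j\|_2^2\,.
\end{equation}

Let $R_j(x)$ be the indicator that the evaluation at $x$ reads bit $j$. It does not depend on $\omega_j$. Put
\[
a_j=\int R_j\,d\mu\,,\qquad \delta_j(x)=\E[R_j(x)|\cG]\,,\qquad \bar a_j=\int\delta_j\,d\mu=\E[a_j|\cG]\,.
\]
Flipping an unread bit does not change the output. Hence $F_j(x)=\E[F(x)\omega_jR_j(x)|\cG]$, and in particular $|F_j|\le B\delta_j$.

Given $\cG$, the variables $\omega_jR_j(x)$ with $j$ free are centred and orthogonal. Indeed, the event that $i$ and $j$ are both read, with $i$ first, does not depend on $\omega_j$. Bessel's inequality gives, with $0/0=0$,
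\begin{equation}\label{eq:bessel}
\sum_{j\text{ free}}\frac{F_j(x)^2}{\delta_j(x)}\le\Var(F(x)|\cG)\,.
\end{equation}
The right side is at most $B^2$. It vanishes unless the evaluation at $x$ reaches a free bit, which is an event in $\cG$ of probability at most $tT(x)$. Its average over $\cG$ and $\mu$ is therefore at most $B^2\min(1,tT)$.

\subsubsection*{Rarely and frequently read bits}

Suppose first that $\bar a_j\le2a$. By duality $\|\Pi\|_{p\to2}\le V^{\theta/2}$. H\"older's inequality and $\delta_j\le1$ then give
\[
\|\Pi F_j\|_2^2\le V^\theta\|F_j\|_p^2
\le V^\theta\Big(\int\delta_j^{1/\theta}d\mu\Big)^{\theta}\int\frac{F_j^2}{\delta_j}\,d\mu
\le(2aV)^\theta\int\frac{F_j^2}{\delta_j}\,d\mu\,.
\]
By \eqref{eq:bessel}, these bits contribute at most
\[
B^2(2aV)^\theta\int_0^1\min(1,tT)\,\frac{dt}t=B^2(2aV)^\theta(1+\ln T)
\]
to \eqref{eq:restr}.

Suppose instead that $\bar a_j>2a$. Then
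\[
\|\Pi F_j\|_2^2\le B^2\bar a_j\le2B^2(\bar a_j-a)_+\le2B^2\,\E[(a_j-a)_+|\cG]\,.
\]
The event that $j$ is free belongs to $\cG$, and given $\omega$ it has probability $t(1-a_j)^\lambda$. The expected sum over these bits is thus at most
\[
2B^2t\ \E\sum_j(1-a_j)^\lambda(a_j-a)_+\le2B^2t\,Te^{-\lambda a}\,,
\]
because $\E\sum_ja_j\le T$. Integrating against $dt/t$ completes the proof of \eqref{eq:var}.

\subsubsection*{Choice of parameters}

Put $L=1+\ln(T/u)$, $\lambda=\lceil Vu^{-1/2}\rceil$ and $a=L/\lambda$. The right side of \eqref{eq:info} is at most $4u^{1/2}$, and that of \eqref{eq:var} is at most $3B^2L^2u^{\theta/2}$. Apply the Cauchy--Schwarz inequality to each term of
\[
\E\langle h,F\rangle=\E\langle h-\Pi h,F\rangle+\E\langle h,\Pi(F-\bar F)\rangle+\E\big\langle\E[\Pi h|W],\bar F\big\rangle\,.
\]
This gives \eqref{eq:key}.\qed

\subsection{From correlation to error}

Let $F^B$ denote $F$ clipped to $[-B,B]$. This is a generator with the same cost. In the next lemma all objects, including $\mu$, may depend on $d$.

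\begin{lemma}\label{lem:clip}
Suppose that $\E\|h\|_2^2\to v$, $\E\langle h,f\rangle\to v$, and $\E\langle h,F^B\rangle\to0$ for each fixed $B$. Then $\liminf\E\|F-f\|_2^2\ge v$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality applied to $\E\langle h,f-F^B\rangle$ gives $\liminf\E\|f-F^B\|_2^2\ge v$. Clipping is $1$-Lipschitz, so $|f-F^B|\le|f-F|+(|f|-B)_+$. Each $f(x)$ is standard normal, so the last term tends to zero in mean square as $B\to\infty$, uniformly in $d$.
\end{proof}

To bound the error from below, it is therefore enough to find components of $f$ for which $D/V$ is much larger than $T$. We construct such components by prescribing their joint law with $f$ and enlarging the probability space. This is possible for every coupling of $f$ with $\omega$.

\section{A generator that attains the threshold}\label{sec:gen}

The generator is a sparse convolution noise \cite{Lew} whose density of centres increases away from the origin. It has a product structure, as in the random product codes of \cite{BDGL}, so that the centres near a point can be listed quickly. The coupling uses the standard device of sampling at a density above the Christoffel function of a subspace \cite{CM}.

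For $0<\rho<\infty$ we shall use the notation
\begin{equation}\label{eq:not}
\nu=\sqrt{1+4\rho}\,,\quad r=\frac{\nu-1}{\nu+1}\,,\quad N=\frac{\nu-1}2\,,\quad \chi=-\ln(1-r)-N\ln r\,.
\end{equation}
The geometric distribution $(1-r)r^j$ has mean $N$ and entropy $\chi$. Expanding in $\nu^{-2}$ shows that
\begin{equation}\label{eq:closed}
c(\rho)=\chi-\ln\nu\,.
\end{equation}
In this section norms refer to Lebesgue measure, and constants may depend on $\delta$, but not on $x$ or on the finite sets $X$ below.

\subsection{One block of coordinates}

In $L^2(\R^m)$ define
\[
g_x(z)=(2/\pi)^{m/4}e^{-|z-x|^2}\,,\qquad \bar c(z)=c\big((|z|^2/m-\tfrac14)_+\big)\,,\qquad \Lambda_0=(2/\pi e)^{m/2}\,.
\]
Then $\langle g_x,g_y\rangle=e^{-|x-y|^2/2}$, and $g_x^2$ is the density of the normal law with mean $x$ and covariance $I/4$. Under this law $\E|z|^2=|x|^2+m/4$, and $\Var|z|\le1/4$ by the Gaussian Poincar\'e inequality. Hence
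\begin{equation}\label{eq:conc}
\int\Big(|z|-\sqrt{|x|^2+m/4}\Big)^2g_x(z)^2\,dz\le\tfrac12\,.
\end{equation}
For a positive operator $G=\sum_i\gamma_i\,e_i\otimes e_i$ we write $G(z,z)=\sum_i\gamma_ie_i(z)^2$.

\begin{lemma}\label{lem:proj}
Fix $\delta>0$ and let $m$ be large in terms of $\delta$. For each finite $X\subset\R^m$ there is an orthogonal projection $P$ of finite rank with
\[
P(z,z)\le\Lambda_0\,e^{m(\bar c(z)+\delta/2)}\ \text{ for a.e.\ }z\,,\qquad \|g_x-Pg_x\|^2=O(1/m)\ \text{ for }x\in X\,.
\]
\end{lemma}

\begin{proof}
Let $1/\epsilon$ be a large integer, to be chosen in terms of $\delta$. For $\rho\in\{\epsilon,2\epsilon,\dots,1/\epsilon\}$ consider the harmonic oscillator
\[
H=-\frac\nu4\Delta+\frac{|z|^2}\nu-\frac m2\,,
\]
whose eigenvalues are $0,1,2,\dots$. Let $P_\rho$ project onto the eigenvalues at most $m(N+\epsilon)$, and let $E_\rho=\{|z|^2\ge m(\rho+\frac14-2\epsilon)\}$.

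Suppose that $\rho-\epsilon\le|x|^2/m\le\rho$. The spectral distribution of $H$ in the state $g_x$ has mean
\[
\frac{\nu m}4+\frac{|x|^2+m/4}\nu-\frac m2\le mN\,.
\]
It is the law of a sum of $m$ independent terms with variances $O(1+x_i^2)$. Chebyshev's inequality and \eqref{eq:conc} therefore give
\begin{equation}\label{eq:band}
\|g_x-\one_{E_\rho}P_\rho g_x\|^2=O(1/m)\,.
\end{equation}
By Mehler's formula, $(1-r)^mr^H(z,z)=(2/\pi\nu^2)^{m/2}e^{-2|z|^2/\nu^2}$. Since $P_\rho\le r^{H-m(N+\epsilon)}$, equation \eqref{eq:closed} gives, on $E_\rho$,
\[
P_\rho(z,z)\le\Lambda_0\exp\big(m[c(\rho)+\epsilon\ln(1/r)+4\epsilon]\big)\,.
\]
Here $r\ge\epsilon/3$, and $c(\rho)\le\bar c(z)+c(2\epsilon)$ on $E_\rho$ by concavity.

For the remaining points put $E_\infty=E_{1/\epsilon}$. Let $P_\infty$ project onto the span of the functions obtained from $g_x$, $x\in X$, by discarding wavevectors with $|k|^2>(1+\epsilon)m$. The wavevector distribution of $g_x$ is standard normal, so \eqref{eq:band} holds with $\rho=\infty$ for $x\in X$ with $|x|^2\ge m/\epsilon$. A ball of radius $R$ has volume at most $(2\pi eR^2/m)^{m/2}$. Comparison with the projection onto all such band-limited functions gives
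\[
P_\infty(z,z)\le(2\pi)^{-m}\big(2\pi e(1+\epsilon)\big)^{m/2}\le\Lambda_0\,e^{m(c(\infty)+\epsilon)}\,.
\]
On $E_\infty$ we have $\bar c(z)\ge c(1/\epsilon-2\epsilon)$, which tends to $c(\infty)$ as $\epsilon\to0$.

Choose $\epsilon$ so small that all the operators $Q_\rho=\one_{E_\rho}P_\rho$ satisfy $Q_\rho Q_\rho^*(z,z)\le\Lambda_0e^{m(\bar c(z)+\delta/4)}$. Let $G=\sum_\rho Q_\rho Q_\rho^*$, a sum of $\epsilon^{-2}+1$ terms, and let $P$ project onto the eigenvalues of $G$ that are at least $1/m$. Then $P(z,z)\le mG(z,z)$, which proves the first claim for large $m$. Moreover $\|(1-P)Q_\rho\|^2\le\|(1-P)G(1-P)\|\le1/m$. Together with \eqref{eq:band}, this proves the second.
\end{proof}

Let $[z]$ be the point of the grid $m^{-2}\mathbb Z^m$ nearest to $z$. Define
\begin{align*}
\Lambda(z)&=\Lambda_0\,e^{m(\bar c([z])+\delta)}\,,\\
\phi_x(z)&=g_x([z])\ \one\big\{\,|[z]-x|^2\le\tfrac m4(1+\delta)\,,\ \ \bar c([z])\le c(|x|^2/m)+\delta\,\big\}\,.
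\end{align*}
Rounding one coordinate changes $g_x$ by $O(m^{-2})$ in norm, so $\|g_x([\cdot])-g_x\|=O(1/m)$. The function $t\mapsto c((t^2-\frac14)_+)$ is uniformly continuous on $[0,\infty)$. Hence $\bar c([z])-\bar c(z)\to0$ uniformly. By \eqref{eq:conc} and Chebyshev's inequality, the indicator fails on a set of $g_x^2$-measure $O(1/m)$. Using also the bound on the volume of a ball, we obtain for large $m$
\begin{equation}\label{eq:phi}
\|\phi_x-g_x\|^2=O(1/m)\,,\qquad \int_{\phi_x\ne0}\Lambda(z)\,dz\le e^{m(c(|x|^2/m)+3\delta)}\,.
\end{equation}

Let $Z$ be a Poisson process of intensity $\Lambda$, and put $A\psi=(\psi(z)/\sqrt{\Lambda(z)})_{z\in Z}$. Then $\E\|A\psi\|_{\ell^2(Z)}^2=\|\psi\|^2$.

\begin{lemma}\label{lem:U}
For each finite $X\subset\R^m$ there is a contraction $U:L^2(\R^m)\to\ell^2(Z)$, depending measurably on $Z$, with $\E\|Ug_x-A\phi_x\|^2=O(1/m)$ for $x\in X$.
\end{lemma}

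\begin{proof}
Take $P$ from Lemma~\ref{lem:proj} and restrict $A$ to its range. For $\psi$ in this range, $A^*A\psi=\sum_{z\in Z}P(\cdot,z)\psi(z)/\Lambda(z)$. This Poisson sum has mean $\psi$ and variance
\[
\E\|(A^*A-1)\psi\|^2=\int\frac{P(z,z)}{\Lambda(z)}\,\psi(z)^2\,dz\le\frac{\|\psi\|^2}m\,.
\]
Write the polar decomposition $A=U_0(A^*A)^{1/2}$ and set $U=U_0P$. Since $|\sqrt t-1|\le|t-1|$, we have $\|A\psi-U\psi\|\le\|(A^*A-1)\psi\|$. Apply this to $\psi=Pg_x$, and use $\E\|A(Pg_x-\phi_x)\|^2=\|Pg_x-\phi_x\|^2=O(1/m)$.
\end{proof}

\subsection{All coordinates: proof of Theorem~\ref{thm:gen}}

Put $k=\lceil d^{1/4}\rceil$ and $m=\lceil d/k\rceil$. Pad $x$ with zeros and split it into blocks $x_1,\dots,x_k\in\R^m$. Let $Z_1,\dots,Z_k$ be independent copies of $Z$. Attach an independent standard normal $\xi_{z_1\dots z_k}$ to each tuple of their points, and let $\tilde\xi$ be $\xi$ rounded to the nearest multiple of $1/d$. The generator is
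\begin{equation}\label{eq:F}
F(x)=\sum_{z_1\in Z_1,\dots,z_k\in Z_k}\tilde\xi_{z_1\dots z_k}\prod_{b=1}^k\frac{\phi_{x_b}(z_b)}{\sqrt{\Lambda(z_b)}}\,.
\end{equation}

\subsubsection*{The cost}

The functions $\phi_x$ and $\Lambda$ are constant on grid cells. We therefore need only the number of Poisson points in each cell, and we label a point by its cell and a serial number. Each count and each $\tilde\xi$ is assigned its own infinite subsequence of the table and is sampled by inversion. This takes $O(\ln d)$ bits \cite{HH} and polynomially many operations on average, where table look-ups, rounding, elementary functions and the error function have unit cost.

To evaluate \eqref{eq:F}, first read the counts of all cells within distance $O(\sqrt m)$ of each $x_b$. There are $k\,e^{O(m\ln m)}=e^{o(d)}$ of them. Then run through the non-zero terms. By \eqref{eq:phi} and the concavity of $c$, their expected number is at most
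\[
\prod_be^{m(c(|x_b|^2/m)+3\delta)}\le e^{km(c(|x|^2/km)+3\delta)}\le e^{d(c(|x|^2/d)+3\delta)+o(d)}\,.
\]
Replacing $\delta$ by $\delta/4$ gives the stated cost.

\subsubsection*{The error}

Fix a finite set of points in $\R^d$, and let $X$ contain all their blocks. Let $U_b$ and $A_b$ be the operators of Lemma~\ref{lem:U} for $Z_b$. Put
\[
\mathbf U=\bigotimes_bU_b\,,\qquad \mathbf g_x=\bigotimes_bg_{x_b}\,,\qquad \mathbf v_x=\bigotimes_bA_b\phi_{x_b}\,.
\]
Regard $\xi$ as white noise on $\ell^2(Z_1\times\dots\times Z_k)$. With an independent white noise $\xi'$ on $L^2(\R^{km})$, define
\[
f(x)=\xi(\mathbf U\mathbf g_x)+\xi'\big((1-\mathbf U^*\mathbf U)^{1/2}\mathbf g_x\big)\,.
\]
Given the Poisson processes, $f$ is Gaussian with covariance $\langle\mathbf g_x,\mathbf g_y\rangle$. It is thus an exact realisation. Furthermore,
\[
\E\big(f(x)-\xi(\mathbf v_x)\big)^2=1+\E\|\mathbf v_x\|^2-2\,\E\langle\mathbf U\mathbf g_x,\mathbf v_x\rangle\,.
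\]
On the chosen finite set, both expectations on the right are products of $k$ factors $1+O(m^{-1/2})$, by \eqref{eq:phi} and Lemma~\ref{lem:U}. The expression is therefore $O(km^{-1/2})=O(d^{-1/8})$. The rounding errors $\tilde\xi-\xi$ are independent and centred, so $\E(F(x)-\xi(\mathbf v_x))^2=O(d^{-2})$.

The generator and these bounds do not depend on the finite set. The couplings of $\omega$ with $f\in C(\R^d)$ form a weakly compact set. On it, $\E(F(x)-f(x))^2$ is lower semicontinuous for each $x$, because $F(x)$ is locally constant on an open set of tables of full measure. By the finite intersection property, one coupling satisfies the bound at every $x$.\qed

\section{Applications}\label{sec:apps}

We now apply Proposition~\ref{prop}. The volumes come from the sharp Hausdorff--Young inequality of Beckner \cite{Bec}. With $\hat\psi(k)=\int e^{-2\pi ik\cdot x}\psi(x)\,dx$, it states that
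\begin{equation}\label{eq:beck}
\|\psi\|_{L^s(dx)}\le\beta_\theta^{\,\theta d/2}\,\|\hat\psi\|_{L^p(dk)}\,,\qquad
\beta_\theta=\Big(\frac{p^{1/p}}{s^{1/s}}\Big)^{1/\theta}=\frac2e\,\big(1+O(\theta^2)\big)\,.
\end{equation}

\subsection{Isotropic landscapes: proof of Theorem~\ref{thm:main}}

\subsubsection*{A single correlation length}

\begin{lemma}\label{lem:single}
Let $f$ have the Gaussian covariance, and let $\mu$ be the centred normal law with covariance $\rho I$, where $c(\rho)>\tau>0$. There is $\eta>0$ such that, for large $d$, every generator with $|F|\le B$ and cost at most $e^{\tau d}$ satisfies $|\E\langle f,F\rangle|\le Be^{-\eta d}$ under every coupling. This is uniform for $\rho$ in compact subsets of $\{\rho<\infty:c(\rho)>\tau\}$.
\end{lemma}

\begin{proof}
Use the notation \eqref{eq:not} and the variable $y=x\sqrt{\nu/\rho}$, in which $\mu$ has density $\mu(y)=(2\pi\nu)^{-d/2}e^{-|y|^2/2\nu}$. Identify $\psi\in L^2(\mu)$ with $\varphi=\psi\sqrt{\mu(y)}\in L^2(dy)$. The covariance operator is then
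\[
K=(1-r)^dr^{\cN}\,,\qquad \cN=-\Delta+\frac{|y|^2}4-\frac d2\,;
\]
see \cite[\S4.3.1]{RW}. Let $\Pi$ project onto the eigenvalues of $\cN$ within $\epsilon d$ of $Nd$. We may take $\ln D=d[\chi-\epsilon\ln(1/r)]$. The quantity $\E\|f-\Pi f\|_2^2$ is the probability that a sum of $d$ independent geometric variables differs from its mean by more than $\epsilon d$. It is exponentially small.

To find $V$, choose $t$ with $\tanh t=\theta/\nu$. Mehler's formula can be written as
\[
(e^{-t\cN}\varphi)(y)=\Big(\frac{e^t}{\cosh t}\Big)^{d/2}e^{-\theta|y|^2/4\nu}\,\big(e^{(\theta/\nu)\Delta}\varphi\big)\Big(\frac y{\cosh t}\Big)\,.
\]
The $L^s(\mu)$ norm of $\psi$ is the $L^s(dy)$ norm of $(2\pi\nu)^{\theta d/4}e^{\theta|y|^2/4\nu}\varphi$, so the two Gaussian weights cancel. After rescaling $y$, the remaining power of $\cosh t$ is $-\theta d/2$, and we discard it. Equation \eqref{eq:beck} and H\"older's inequality give
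\[
\|e^{(\theta/\nu)\Delta}\varphi\|_{L^s(dy)}\le\beta_\theta^{\,\theta d/2}\,\big\|e^{-4\pi^2\theta|k|^2/\nu}\big\|_{L^{2/\theta}(dk)}\|\psi\|_2
=\beta_\theta^{\,\theta d/2}\Big(\frac\nu{8\pi}\Big)^{\theta d/4}\|\psi\|_2\,.
\]
It follows that $\|e^{-t\cN}\|_{2\to s}\le e^{td/2}(\beta_\theta\nu/2)^{\theta d/2}$, and hence
\[
\|\Pi\|_{2\to s}\le e^{td(N+\epsilon+1/2)}\,(\beta_\theta\nu/2)^{\theta d/2}\,.
\]
Since $N+\frac12=\frac\nu2$ and $t=\theta/\nu+O(\theta^3)$, we may take $\ln V=d[\ln\nu+O(\epsilon+\theta^2)]$.

By \eqref{eq:closed}, $\ln(D/V)=d[c(\rho)+O(\epsilon+\theta^2)]$. For small fixed $\epsilon$ and $\theta$, the ratio $e^{\tau d}V/D$ is exponentially small, and \eqref{eq:key} gives the claim. All estimates are locally uniform in $\rho$.
\end{proof}

The exponent $\chi-\ln\nu$ is the difference between a von Neumann entropy and the information gained by a position measurement. Such differences also appear in Winter's measurement compression theorem \cite{Win}, which we do not use.

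\subsubsection*{Mixtures}

Let $\mathcal I\subset(0,\infty)$ be a compact interval. Write $f=h_0+h_1$ with independent terms, where $h_0$ is the part of \eqref{eq:mix} with $\ell\in\mathcal I$. Divide $\mathcal I$ into $d$ equal intervals with midpoints $\ell_i$ and masses $w_i$. Put $h=\sum_i\sqrt{w_i}\,f_i$, where the $f_i$ are independent and have the single correlation lengths $\ell_i$.

We couple $h$ and $h_0$ by applying the square roots of their spectral densities to the same white noise. Then $\E(h(x)-h_0(x))^2$ is the squared $L^2$ distance between these square roots. For two single lengths it equals
\[
2-2\Big(\frac{2\ell\ell'}{\ell^2+\ell'^2}\Big)^{d/2},
\]
which is $O(1/d)$ when $|\ell-\ell'|=O(1/d)$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex and homogeneous, so
\begin{equation}\label{eq:hell}
\E\big(h(x)-h_0(x)\big)^2=O(1/d)\,.
\end{equation}

For the upper bound, take $\mathcal I$ inside $\{\ell:c(\rho/\ell^2)<\tau\}$. Generate each $f_i$ by a rescaled copy of \eqref{eq:F}, using disjoint parts of the table, and omit $h_1$. For small $\delta$ the total cost on $\Omega$ is at most $e^{\tau d}$. The errors of the $d$ copies are independent and centred. By \eqref{eq:hell}, the total error is at most $1-w(\mathcal I)+o(1)$.

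For the lower bound, take $\mathcal I$ inside $\{\ell:c(\rho/\ell^2)>\tau\}$. Choose a finite $\rho'<\rho$ with $c(\rho'/\ell^2)>\tau$ on $\mathcal I$, and let $\mu$ be centred normal with covariance $\rho'I$. Then $\mu(\Omega)\to1$. Extend a given generator by zero outside $\Omega$. Lemma~\ref{lem:single}, rescaled and applied to each $f_i$, gives
\[
|\E\langle h,F^B\rangle|\le d\,Be^{-\eta d}\,.
\]
By \eqref{eq:hell} and Lemma~\ref{lem:clip}, the error is at least $w(\mathcal I)-o(1)$.

Both sets of lengths are open intervals, possibly empty. Exhausting them by compact intervals proves the theorem.\qed

\subsection{General spectral densities: proof of Theorem~\ref{thm:univ}}

We use the Fourier convention of \eqref{eq:beck}; the hypothesis does not depend on this choice. Consider the symmetric sets
\[
\Sigma_j=\{k:e^{-j-1}<S_d(k)\le e^{-j}\}\,,\qquad j\in\mathbb Z\,,
\]
whose volumes are at most $e^{j+1}$. By Chebyshev's inequality, $e^{o(d)}$ of them carry spectral mass $1-o(1)$. Let $h_j$ be the component of $f$ with spectrum in $\Sigma_j$, and let $h$ be the sum of these $e^{o(d)}$ components.

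Let $\mu$ be uniform on a cube of side $L$. Let $\Pi_j$ extend a function by zero, project it onto frequencies in $\Sigma_j$, and restrict the result to the cube. Then $0\le\Pi_j\le1$. By \eqref{eq:beck} and H\"older's inequality, the first condition in \eqref{eq:hyp} holds with $V=L^de^{j+1}\beta_\theta^{\,d}$. The spectral density of $h_j$ is at most $e^{-j}$, so the second holds with $D=L^de^j$. Thus
\[
V/D=e\,\beta_\theta^{\,d}\,,
\]
whatever the values of $j$ and $L$.

We also have $\E\|h_j-\Pi_jh_j\|_2^2\le\E\langle h_j,(1-\Pi_j)h_j\rangle$. The right side is the mass outside $\Sigma_j$ of the convolution of $S_d\one_{\Sigma_j}$ with the Fej\'er kernel of the cube. It tends to zero as $L\to\infty$. For each $d$, choose $L$ so large that $V\ge1$ and this mass is at most $e^{-2d}$ for all the selected $j$.

We may assume $\tau>0$. Choose $\theta$ with $e^\tau\beta_\theta<1$. Proposition~\ref{prop} gives $|\E\langle h_j,F^B\rangle|\le Be^{-\eta d}$ for large $d$, with $\eta>0$ independent of $j$. Summing over $j$ gives $\E\langle h,F^B\rangle\to0$, and Lemma~\ref{lem:clip} applies with $v=1$.\qed

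\subsection{Local expansions and finite sets: proof of Theorem~\ref{thm:local}}

Both lower bounds use a cube $\{\pm\sigma\}^{d'}\subset\R^d$ with its uniform measure $\mu_0$. Put $\gamma=(1-e^{-2\sigma^2})/2$. On the cube, the Gaussian covariance is diagonal in the Walsh basis, and a character of degree $j$ has eigenvalue $\gamma^j(1-\gamma)^{d'-j}$. The variance of $f$ is therefore distributed over degrees according to the binomial law with parameters $d'$ and $\gamma$. Bonami's inequality \cite[Ch.~9]{OD} states that
\begin{equation}\label{eq:bonami}
\mu_0(\psi^4)\le9^j\,\mu_0(\psi^2)^2\qquad\text{if $\psi$ has degree at most $j$.}
\end{equation}

\subsubsection*{Taylor coefficients}

The field has the expansion
\[
f(x)=e^{-|x|^2/2}\sum_\alpha\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}
\]
with independent standard normal $\xi_\alpha$. Here $\partial^\alpha f(0)$ equals $\sqrt{\alpha!}\,\xi_\alpha$ plus terms of lower order, so the $\xi_\alpha$ are the independent numbers drawn in \cite{BM}. Keeping $|\alpha|\le n$ gives the conditional mean in the statement. Its error at $x$ is the probability that a Poisson variable of mean $|x|^2$ exceeds $n$, which increases with $|x|$. Rounding each $\xi_\alpha$ to a multiple of $1/d$ costs $O(d^n\ln d)$ bits in total and changes the error by $o(1)$.

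For the lower bound take $d'=d$, $\sigma=R/\sqrt d$ and $\mu=\mu_0$. The binomial law converges to the Poisson law of mean $R^2$. Fix $j>n$, let $\Pi$ project onto degrees $n+1,\dots,j$, and put $h=\Pi f$. By \eqref{eq:bonami}, condition \eqref{eq:hyp} holds with $\theta=\frac12$, $V=9^j$ and $1/D=O(d^{-n-1})$. We may take $u$ to be a constant multiple of $(\ln d)^{-9}$. The right side of \eqref{eq:key} is then $O(B(\ln d)^{-1/8})$. Apply Lemma~\ref{lem:clip} and let $j\to\infty$. This proves (a).

\subsubsection*{Finite sets}

Put $\zeta=\epsilon/16$ and $d'=\min(d,\lceil\ln^2q\rceil)$. Choose $\gamma<\frac12$ so that
\[
-d'\big[\gamma\ln\gamma+(1-\gamma)\ln(1-\gamma)\big]=(1-8\zeta)\ln q\,.
\]
Then $\gamma\to0$, $d'\gamma\to\infty$ and $d'\gamma=o(\ln q)$. The squared radius of the cube is $d'\sigma^2\sim d'\gamma$.

Let $\mathcal V$ be spanned by the characters whose degree is within $(d'\gamma)^{2/3}$ of $d'\gamma$, and let $h$ be the corresponding component of $f$. At each point of the cube, $h$ has variance $1-o(1)$. Its eigenvalues are all $q^{-1+8\zeta+o(1)}$, so $\dim\mathcal V\le q^{1-8\zeta+o(1)}$. Every $\psi\in\mathcal V$ with $\mu_0(\psi^2)=1$ satisfies $\psi^2\le\dim\mathcal V\le q$ pointwise, and $\mu_0(\psi^4)\le q^{o(1)}$ by \eqref{eq:bonami}.

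Let $\mu$ be the empirical measure of $q$ independent uniform points of the cube, and put $M=q^\zeta$. With suprema over the normalised $\psi\in\mathcal V$,
\begin{align*}
\E\sup_\psi\big|(\mu-\mu_0)(\psi^2)\big|&=O\big(\sqrt{\dim\mathcal V\,\ln q/q}\,\big)\,,\\
\E\sup_\psi\big|(\mu-\mu_0)(\min(\psi^2,M^2))\big|&=O\big(M\sqrt{\dim\mathcal V/q}\,\big)\,.
\end{align*}
The first estimate is Rudelson's theorem on isotropic vectors \cite{Rud}. The second follows from symmetrisation and the contraction principle \cite[Thm.~4.12]{LeT}, since $\min(t^2,M^2)$ is $2M$-Lipschitz. Fix a sample for which both suprema are at most $q^{-2\zeta}$, and let $\Omega$ be its support.

Since $\mu_0((\psi^2-M^2)_+)\le\mu_0(\psi^4)/M^2$, we obtain $\mu((\psi^2-M^2)_+)\le q^{-\zeta}$ for large $q$. Splitting according to whether $\psi^2\le2M^2$ gives
\[
\mu(|\psi|^{2+2\zeta})\le(2M^2)^\zeta\mu(\psi^2)+2q^\zeta\mu\big((\psi^2-M^2)_+\big)=O(M^{2\zeta})\,.
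\]
Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the restrictions of functions in $\mathcal V$, so that $\Pi h=h$. The two $L^2$ norms agree on $\mathcal V$ up to a factor $1+o(1)$. Hence \eqref{eq:hyp} holds with
\[
\theta=\frac\zeta{1+\zeta}\,,\qquad V=O(q^{2\zeta})\,,\qquad D=q^{1-8\zeta-o(1)}\,.
\]
For $T=q^{1-16\zeta}$ we get $TV/D\le q^{-6\zeta+o(1)}$. Proposition~\ref{prop} and Lemma~\ref{lem:clip} with $v=1$ now prove (b).\qed

\section{Conclusions}\label{sec:concl}

We have found the exponential cost per point of generating a GRF with any covariance of the form \eqref{eq:mix}, on balls of radius proportional to $\sqrt d$ and on all of $\R^d$. For the Gaussian covariance near a point, the order-by-order method of \cite{BM} is optimal in the sense of Theorem~\ref{thm:local}(a). At larger distances every generator becomes exponentially expensive, so this difficulty is a property of the field. The cost does not grow without bound with the size of the domain, however. It saturates at $(e/2)^{d+o(d)}$.

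The results have several restrictions. They are asymptotic in $d$, and the $e^{o(d)}$ overhead of \eqref{eq:F} is too large for it to be a practical algorithm at moderate $d$. For the general spectral densities of Theorem~\ref{thm:univ} we prove only the lower bound. The lower bounds concern closeness in law, measured by a coupling, and they do not exclude a cheap generator that no efficient test can tell from a GRF. Nor do they apply to methods that remember earlier evaluations, which remain well suited to following a single trajectory.

\end{document}
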